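# Optimal Pacing with Inaccurate Spend Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget management system forecasts a spend plan and then follows it with a pacing algorithm. We determine what an error in the plan costs when values and prices are arbitrary. Consider $T$ second-price auctions and a budget $B$. Suppose some allocation stays within $\delta B$ of the planned cumulative spend and falls $W$ short of the hindsight optimum. We prove four results.

1. For every $\alpha>1$, a deterministic algorithm driven only by its own spend has regret $\alpha W+O\big(\delta T(1+\log_\alpha\frac1\delta)\big)$. Gradient pacing can lose $\Omega(\sqrt\delta\,T)$ even when $W=0$.
2. This trade-off is optimal for every $\alpha\ge1+\delta^{1/3}$, even among randomized strategies that see each price before bidding. When $W\le\delta T$, the minimax regret is $\Theta\big(\delta T\log\frac1\delta/\log\log\frac1\delta\big)$.
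3. If $\delta$ is unknown and returns are bounded, the optimal logarithmic factor for fixed $\alpha$ is $\Theta(\log B)$ when the prices of lost auctions are revealed. It is $\Theta(\log^2B)$ for deterministic strategies when they are not.
4. Plans learned from samples give vanishing regret however fast the distributions move, and tolerate adversarial changes to the auctions.

## 1 Introduction

Traffic, conversion rates and competition in online advertising vary over a campaign, so spending a budget evenly can be far from optimal. Platforms therefore forecast how the budget should be spread over time and adjust bids to follow the forecast.

Kumar, Morgenstern and Schrijvers [11] gave end-to-end guarantees for this design. Their pacing analysis needs every episode's spend rate to be close to the optimal rate, the auctions within an episode to be nearly i.i.d., and the dual to be strongly convex. A real forecast may satisfy none of these conditions. It can misplace a burst of traffic by an hour, which ruins the hourly rates but barely moves the cumulative curve. It can also describe a good way to spend that is not the best way. This leads to our question: *If the plan is only close to the spend curve of a nearly optimal allocation, how much utility must a pacing algorithm lose?*

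More formally, we measure a plan against a witness allocation $x$ that the algorithm never sees. The *distance* of $x$ is the largest difference between its cumulative spend and the plan's. The *gap* of $x$ is its utility loss against the hindsight optimum. We seek the best regret bounds in these two quantities.

### 1.1 Main Contributions

- **Known Accuracy.** In Section 3 we give LadderPacing. For every witness at distance at most $\delta B$, its regret is $\alpha\cdot\mathrm{gap}+O(\delta T(1+\log_\alpha\frac1\delta))$. It needs no bound on value-to-price ratios and no lower bound on planned rates.
- **Matching Lower Bound.** In Section 4 we show that the trade-off is optimal up to a constant factor in the second term. In particular, no strategy has regret $O(\mathrm{gap}+\delta T)$.
- **Unknown Accuracy.** In Section 5 we ask for a guarantee at all distances at once. For deterministic strategies this costs exactly one more logarithmic factor, unless losing prices are revealed.
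- **Learned Plans.** In Section 6 we learn a plan from $n$ samples in each of $E$ episodes. For constant $B/T$, the regret per round is $O(1/E+1/\sqrt{nE}+1/\sqrt T)$, with no limit on drift. The corresponding loss in [11] grows with the drift and does not vanish as $n$ grows.

### 1.2 Related Work

**Learning Spend Plans.** Without a forecast, adversarial auctions force linear regret [1]. For independent requests, Jiang, Li and Zhang [10] follow a plan computed from estimated distributions. Balseiro et al. [2] obtain regret $\tilde O(\sqrt T)$ from one sample per round, plus a Wasserstein term for distribution shift. Ghuge, Singla and Wang [9] handle several resources and lose an $\epsilon$ fraction when cumulative spend is known to within about $\epsilon^2B$. For one budget, we need accuracy only about $\epsilon B$ to lose $\epsilon T$, and we need no independence.

**Adversarial Pacing with a Plan.** Stradi et al. [12] and Wang and Jiang [14] pay for the sum of the per-round plan errors. This sum can be $\Omega(T)$ when the cumulative error is $O(1)$.

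The closest work is by Braverman, Liu, Mao, Schneider and Xue. In [7] they use earth mover's distance, which gives a term of order $\sqrt\delta\,T$ in our notation, and they prove a lower bound of that order from a random walk. In [8] they introduce the distance that we use. They obtain regret $O(D\sqrt{\log F})$ against $F$ given experts at distance $D$, assuming previewed requests, fractional actions and bounded returns. Our witness is an arbitrary allocation. A class that allows a free choice in each of $1/\delta$ blocks has $\log F=\Omega(1/\delta)$, so their bound is again of order $\sqrt\delta\,T$. We pass this barrier by charging the algorithm's losses to the gap.

**Techniques.** Summation by parts against the movement of the multiplier, and lower bounds built from a walk of returns, both appear in [7]. Prices that grow exponentially with overspend are used in [9], and proportional-integral pacing is analyzed in [3]. The update for the center of our ladder is inspired by page migration [5]. Section 5 uses the standard doubling trick.

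## 2 Setting and Preliminaries

There are $T$ rounds and a budget $B\in[2,T]$. In round $t$ the bidder sees a value $v_t\in[0,1]$ and bids. If the bid is at least the price $p_t\ge0$, she wins, spends $z_t=p_t$ and gains $v_t-p_t$. Otherwise $z_t=0$. Unless stated otherwise, she observes only her spend, and she may never spend more than $B$ in total. The *return* of a round is $(v_t-p_t)/p_t$. Using *multiplier* $\mu$ means bidding $v_t/(1+\mu)$.

**Definition 1 (Gap and Regret).** An allocation $x\in[0,1]^T$ has utility $\pi(x)=\sum_t(v_t-p_t)x_t$ and cumulative spend $S_t(x)=\sum_{s\le t}p_sx_s$. It is feasible if $S_T(x)\le B$. Let $\mathrm{OPT}$ be the largest feasible utility, and let $\mathrm{gap}(x)=\mathrm{OPT}-\pi(x)$. A strategy that obtains the allocation $\hat x$ has regret $\mathrm{Reg}=\mathrm{gap}(\hat x)$.

**Definition 2 (Plan and Distance).** A plan consists of rates $\rho_t\in[0,1]$ whose partial sums $P_t$ satisfy $P_T\le B$. The *even plan* has $\rho_t=\rho:=B/T$. We write
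$$\mathrm{dist}(x)=\max_t|S_t(x)-P_t|,\qquad D_t=S_t(\hat x)-P_t .$$

### 2.1 Outline of the Solution

**Why the Gap Is Needed.** Suppose all prices are equal and the budget buys half of the rounds. If values are slightly higher in one half of the campaign, the optimum spends everything there. An arbitrarily small perturbation can therefore move the optimal curve by $B$. The even plan is far from both optimal curves, yet it has a witness with distance zero and tiny gap.

**Why Gradient Pacing Is Not Enough.** The algorithms of [1, 11] use the update $\mu_{t+1}=\mathrm{Proj}_{[0,\bar\mu]}(\mu_t-\eta(\rho_t-z_t))$, with bids capped by the remaining budget.

**Lemma 3.** Let $T$ be even, $\rho=\frac14$, $\mu_1=0$, $\bar\mu\ge1$ and $1\le\Delta\le T/8$, and use the even plan. For every $\eta\in(0,1]$, this update has regret $\Omega(\sqrt{\Delta T})$ on an instance that has an optimal allocation at distance at most $\Delta$.

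*Proof.* Put $s=\eta/4$ and $k=\lfloor\min\{\Delta,1/\eta\}\rfloor$. The first instance repeats a cycle of $4k$ rounds of price $\frac12$. The returns are $0,s,\dots,(2k-1)s$, followed by the same list reversed. Leftover rounds have price $\frac14$ and return $1$. The update wins exactly the first half of each cycle. The optimum buys the better half, has distance $k/4$, and gains $sk^2/2$ more per cycle. The regret is $\Omega(T\min\{\eta\Delta,1\})$.

The second instance has $T/2$ rounds of price $\frac12$ and return $\frac12$, then $T/2$ rounds of price $\frac14$ and return $1$. An optimal allocation follows the plan exactly. In the first half the update wins whenever $\mu_t\le\frac12$, and $\mu_{t+1}=\eta D_t$. Hence $D_{T/2}\ge\min\{T/8,1/(4\eta)\}$, and the regret is at least $D_{T/2}/2$. The larger of the two bounds is $\Omega(\sqrt{\Delta T})$. ∎

**Our Approach.** A witness at distance $\Delta$ can gain about $\Delta$ for each unit that our multiplier moves. We therefore hold the multiplier fixed until our spend has drifted by several times $\Delta$. The direction of the drift indicates on which side the optimal multiplier lies. If this signal is wrong, the witness pays in its gap, in proportion to our distance from the optimal multiplier. We bisect until two signals conflict. We then use a geometric ladder of multipliers around a moving center, so that wrong signals pay for large moves.

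### 2.2 Preliminaries

For $\theta\ge0$, call $v_t-(1+\theta)p_t$ the *surplus* of round $t$, and define
$$W_\theta(x)=\sum_t\Big[\big(v_t-(1+\theta)p_t\big)^+-x_t\big(v_t-(1+\theta)p_t\big)\Big].$$
Every summand is nonnegative.

**Lemma 4.**

(a) $\pi(x)-\pi(x')=W_\theta(x')-W_\theta(x)+\theta\,(S_T(x)-S_T(x'))$.

(b) If $S_T(x)=B$, then $\mathrm{gap}(x)\le W_\theta(x)$.

(c) Some $\mu^\star\in[0,T/B]$ satisfies $W_{\mu^\star}(x)\le\mathrm{gap}(x)$ for all feasible $x$.

(d) Suppose a strategy uses multiplier $\mu$ on an interval of rounds and spends $g$ more than $x$ there. Then $x$ earns at most $-\mu g$ more than the strategy on that interval. The interval contributes at least $(\mu-\theta)g$ to $W_\theta(x)$.

*Proof.* Let $\psi(\theta)=\theta B+\sum_t(v_t-(1+\theta)p_t)^+$. Then $W_\theta(x)=\psi(\theta)-\pi(x)-\theta(B-S_T(x))$, which gives (a). Linear programming duality gives $\mathrm{OPT}=\min_{\theta\ge0}\psi(\theta)$, and a minimizer satisfies $\mu^\star B\le\mathrm{OPT}\le T$. This proves (b) and (c).

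For (d), every round of the interval satisfies $(\hat x_t-x_t)(v_t-(1+\mu)p_t)\ge0$, and summing gives the first claim. The $t$-th summand of $W_\theta(x)$ is at least $(\hat x_t-x_t)(v_t-(1+\theta)p_t)$. By the same inequality, this is at least $(\mu-\theta)(\hat x_t-x_t)p_t$. ∎

Section 6 uses the following standard bound. It follows from symmetrization, contraction, chaining for VC classes and McDiarmid's inequality [6, 13], none of which requires identical distributions.

**Lemma 5.** Let $(\omega_i,g_i)_{i\le m}$ be independent random elements of $\mathbb R^2\times[0,1]$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all quadrants $A=(-\infty,e]\times[r,\infty)$, the sum $\sum_ig_i\mathbf 1\{\omega_i\in A\}$ is within $O(\sqrt{m\log(2/\beta)})$ of its mean.

## 3 Pacing with a Plan of Known Accuracy

**Theorem 6 (Main Theorem).** For every plan, every $\delta\in[1/B,1]$ and every $\alpha>1$, there is a deterministic budget-feasible strategy with the following property. On every instance, and for every feasible $x$ with $\mathrm{dist}(x)\le\delta B$,
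$$\mathrm{Reg}\le\alpha\cdot\mathrm{gap}(x)+O\Big(\delta T\big(1+\log_\alpha\tfrac1\delta\big)\Big).$$
The hidden constant is absolute.

The algorithm takes parameters $\Delta\ge1$, $0<\delta\le\min\{1,\Delta/B\}$, $\kappa\ge T/B$ and $q>1$. Set
$$H=8\Delta,\qquad K=1+\big\lceil2\log_q\tfrac1\delta\big\rceil,\qquad\gamma=\frac{q-1}{K+q-1}.$$
The *ladder* is the odd function $\phi:\mathbb Z\to\mathbb R$ with $\phi(i+1)=q\phi(i)+\kappa\delta$ for $i\ge0$. It satisfies $\phi(K)\ge\kappa\delta q^{K-1}\ge\kappa/\delta$.

> **Algorithm 1: LadderPacing** (it halts when the rounds run out)
>
> **Step$(\mu)$.** Use multiplier $\mu$ until $|D_t-d|\ge H$. Let $\sigma=\mathrm{sign}(D_t-d)$, set $d\leftarrow d+\sigma H$, and return $\sigma$.
>
> **Phase 0 (reserve).** Set $d\leftarrow-(K+4)H$. Use multiplier $\kappa$ until $D_t\le d$.
>
> **Phase 1 (bisect and repay).** Set $[a,b]\leftarrow[0,\kappa]$. Repeat, with $u=(a+b)/2$:
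> 1. Let $\sigma\leftarrow$ Step$(u)$.
> 2. If $\sigma=+1$, run Step$(b)$. If it returns $-1$, set $a\leftarrow u$. Otherwise set $c\leftarrow b$ and go to Phase 2.
> 3. If $\sigma=-1$, run Step$(a)$. If it returns $+1$, set $b\leftarrow u$. Otherwise set $c\leftarrow a$ and go to Phase 2.
>
> **Phase 2 (ladder).** Set $i\leftarrow0$. Repeat:
> 1. Let $\mu\leftarrow(c+\phi(i))^+$ and $\sigma\leftarrow$ Step$(\mu)$.
> 2. If $\mu=0$ and $\sigma=-1$, leave $c$ and $i$ unchanged (an *idle* step).
> 3. Otherwise, if $\sigma i\ge0$, set $c\leftarrow c+\gamma\phi(i)$ and then $i\leftarrow i+\sigma$ (an *outward* step).
> 4. Otherwise set $i\leftarrow i+\sigma$ (an *inward* step).

Call a completed step *up* if $\sigma=+1$ and *down* if $\sigma=-1$. Since $D_t$ changes by at most $1$ per round, every step starts with $|D_t-d|<1$.

**Lemma 7.** In Phase 2 we always have $c\ge0$ and $|i|\le K$, and outward steps have $\mu=c+\phi(i)$. After Phase 0 we have $D_t\le0$. The algorithm is budget feasible and completes at most $1/\delta$ steps.

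*Proof.* An up step spends more than $H-1\ge7\Delta$. A step with $\mu\ge\kappa/\delta\ge T/\Delta$ spends less than $\Delta$, so it cannot be up.

We show by induction that $0\le c\le\kappa/\delta$. An outward step has either $i\ge0$, or $\sigma=-1$ and $\mu>0$. In both cases $\mu=c+\phi(i)$, so the new center is $(1-\gamma)c+\gamma\mu$. Here $\mu<\kappa/\delta$ if the step is up, and $\mu\le c$ if it is down. This completes the induction. It follows that no step at $i=K$ is up, and every down step at $i=-K$ is idle.

Phase 1 raises $d$ by at most $2H$ above its initial value, and Phase 2 by at most a further $KH$. So $d\le-2H$, and $D_t<d+H+1\le0$ after Phase 0. Phase 0 itself spends at most $T/(1+\kappa)\le B$. This proves feasibility.

Finally, the plan grows by more than $7\Delta$ during a down step. So at most $2B/(7\Delta)\le1/\delta$ steps are completed. ∎

The rest of the analysis goes through one quantity that the algorithm can observe:
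$$Y=(q-1)\sum_{\text{outward steps}}|\phi(i)|,$$
where $i$ is the level at the start of the step. An outward step changes $\phi(i)$ by $(q-1)|\phi(i)|+\kappa\delta$ in absolute value. Let $U$ be the sum of these changes, and let $V$ be the total movement of $c$. By Lemma 7 and the choice of $\gamma$,
$$U\le Y+\kappa,\qquad V\le Y/K.\tag{1}$$
Crossings of each edge of the ladder alternate between outward and inward, starting outward. So inward steps also change $\phi(i)$ by at most $U$ in total.

**Lemma 8.** For every allocation $x$, with $\Delta'=\max\{\Delta,\mathrm{dist}(x)\}$,
$$\pi(x)-\pi(\hat x)\le8\Delta'\big(9Y+(2K+19)\kappa\big).$$

*Proof.* Put $H'=8\Delta'$. By Lemma 4(d), Phase 0 contributes at most $\kappa((K+4)H+1+\Delta')\le(K+5)\kappa H'$. If Phase 0 never ends, we are done.

Otherwise, number the completed steps $1,\dots,m$, and let step $m+1$ be the unfinished one, which may be empty. Let $\mu_k$ and $\sigma_k$ be their multipliers and signals. Let $\xi_k$ be the value of $S_t(\hat x)-S_t(x)-d$ after step $k$, with $\xi_0$ taken after Phase 0. Then $|\xi_k|\le2\Delta'$ for $k\le m$, and $|\xi_{m+1}|\le9\Delta'$. In step $k\le m$ the algorithm outspends $x$ by
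$$g_k=\sigma_kH+\xi_k-\xi_{k-1},\tag{2}$$
and in the last step by $\xi_{m+1}-\xi_m$. Define
$$N=-\sum_{k\le m}\sigma_k\mu_k,\qquad M=\sum_{k\le m}|\mu_{k+1}-\mu_k|.$$
By Lemma 4(d), summation by parts and $\mu_{m+1}\le\kappa+M$, the steps contribute at most
$$HN+\mu_1\xi_0+\sum_{k\le m}(\mu_{k+1}-\mu_k)\xi_k-\mu_{m+1}\xi_{m+1}\le HN+2H'(\kappa+M).\tag{3}$$

*Phase 1.* An iteration that halves an interval of length $w$ adds $w/2$ to $N$ and $3w/4$ to $M$. The final iteration adds at most $2\kappa$ to $N$ and at most $w/2$ to $M$. The lengths sum to at most $2\kappa$. So this phase adds at most $3\kappa$ to $N$ and at most $2\kappa$ to $M$.

*Phase 2.* This phase adds at most $2U+V\le3Y+2\kappa$ to $M$. To bound $N$, use the potential
$$\Phi(c,i)=\mathrm{sign}(i)\sum_{j=0}^{|i|-1}\big(c+\mathrm{sign}(i)\,\phi(j)\big)^+,$$
which starts at $0$.

- In an outward step, changing $i$ changes $\Phi$ by exactly $\sigma\mu$. Changing $c$ then changes $\Phi$ by at most $K$ times the movement of $c$.
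- In an inward step, $\Phi$ changes by $\sigma(c+\phi(i+\sigma))^+\le\sigma\mu+|\phi(i+\sigma)-\phi(i)|$.
- In an idle step, $\Phi$ is unchanged and $\sigma\mu=0$.

At the end, $\Phi\ge-Kc\ge-K(\kappa+V)$. So the phase adds at most $U+KV+K(\kappa+V)\le3Y+(K+1)\kappa$ to $N$.

In total, $N\le3Y+(K+4)\kappa$ and $M\le3Y+4\kappa$. Substitute these into (3) and add Phase 0. ∎

**Lemma 9.** If $\mathrm{dist}(x)\le\Delta$ and $\theta\in[0,\kappa]$, then
$$Y\le K\kappa+\frac{(q-1)W_\theta(x)}{2\Delta}.$$

*Proof.* Let $\ell_k=(\sigma_k(\mu_k-\theta))^+$, which measures how wrong signal $k$ is about $\theta$. By (2), $\sigma_kg_k\ge H-4\Delta=4\Delta$. Lemma 4(d) then gives $\sum_k\ell_k\le W_\theta(x)/(4\Delta)$. Let $L_1$ and $L_2$ be the parts of this sum from Phases 1 and 2. We may assume that Phase 2 is reached, since otherwise $Y=0$.

The initial center $c_0$ satisfies $|c_0-\theta|\le\min\{\kappa,L_1\}$. To see this, suppose $c_0=b$. The last step of Phase 1 was an up step at $b$, so $(b-\theta)^+\le L_1$. Also, either $b=\kappa\ge\theta$ or an earlier down step used $b$, so $(\theta-b)^+\le L_1$. The case $c_0=a$ is symmetric.

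An outward step has $\mu=c+\sigma|\phi(i)|$, and therefore
$$|\mu-\theta|=2\ell_k-\sigma(\mu-\theta)\le2\ell_k-|\phi(i)|+|c-\theta|.$$
The new center is $(1-\gamma)c+\gamma\mu$, so $|c-\theta|$ increases by at most $\gamma(2\ell_k-|\phi(i)|)$. Summing over outward steps gives $\gamma\sum|\phi(i)|\le|c_0-\theta|+2\gamma L_2$. Multiplying by $(q-1)/\gamma=K+q-1$, we get
$$Y\le K\kappa+(q-1)L_1+2(q-1)L_2 .$$
The bound on $L_1+L_2$ finishes the proof. ∎

**Putting Everything Together.** Lemmas 8 and 9 show that, whenever $\mathrm{dist}(x)\le\Delta$ and $\theta\in[0,\kappa]$,
$$\pi(x)-\pi(\hat x)\le36(q-1)W_\theta(x)+240K\kappa\Delta.\tag{4}$$

*Proof of Theorem 6.* Take $\Delta=\delta B$, $\kappa=T/B$ and $q=1+(\alpha-1)/36$. Then $q\ge\alpha^{1/36}$, so $K\le2+72\log_\alpha\frac1\delta$. Also $\kappa\Delta=\delta T$. Apply (4) with $\theta=\mu^\star$, use Lemma 4(c), and add $\mathrm{gap}(x)$ to both sides. ∎

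## 4 A Matching Lower Bound

In this section a strategy may randomize, see $p_t$ before acting, and buy fractions.

**Theorem 10.** Let $\rho\le\frac14$ and $1/B\le\delta\le\frac16$, and use the even plan. Suppose a strategy guarantees $\mathbf E[\mathrm{Reg}]\le\alpha\cdot\mathrm{gap}(x)+R$ on every instance, for every feasible $x$ with $\mathrm{dist}(x)\le\delta B$. If $\alpha\ge1+\delta^{1/3}$, then
$$R=\Omega\Big(\delta T\big(1+\log_\alpha\tfrac1\delta\big)\Big).$$

Put $\tau=\lfloor\delta T\rfloor\ge\delta T/2$ and $\lambda=1/(12\rho)$. A *block of height* $h\in[0,1]$ consists of $\tau$ rounds of price $2\rho$ and return $\lambda(1+h)$. Our instances begin with $m+1\le1/\delta$ blocks of heights $h_0=0,h_1,\dots,h_m$, where consecutive heights differ. The remaining *tail* rounds have price $\rho$ and return $3\lambda$. All values are at most $1$.

Let $\rho\tau I_k$ be the expectation of $D_t$ at the end of block $k$. It depends only on $h_0,\dots,h_k$, and $I_0\ge-1$.

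For $0\le k<m$, let $X_k=-1$ if $h_{k+1}>h_k$ and $X_k=0$ otherwise. Put $X_{-1}=X_m=0$. The witness $x$ buys the fraction $(1+X_k-X_{k-1})/2$ of every round in block $k$, and the whole tail. After block $k$ it is $\rho\tau X_k$ ahead of the plan. Hence $\mathrm{dist}(x)\le\delta B$ and $S_T(x)=B$.

Lemma 4(b) with $\theta=\lambda$ gives
$$\mathrm{gap}(x)\le\frac\tau{12}\sum_{k=0}^mh_k(1-X_k+X_{k-1})=\frac\tau{12}\sum_{k=1}^{m-1}\min\{h_k,h_{k+1}\}.\tag{5}$$
The budget forces the strategy to forgo an expected spend of at least $\rho\tau I_m^+$ in the tail. Summing by parts, and using $3I_m^+-(1+h_m)I_m\ge|I_m|$, we obtain
$$\pi(x)-\mathbf E[\pi(\hat x)]\ge\frac\tau{12}\Big(|I_m|+\sum_{k=0}^{m-1}(I_k-X_k)(h_{k+1}-h_k)\Big).\tag{6}$$

**Lemma 11.** Let $Q>1$ and an integer $J\ge2$ satisfy $(Q-1)Q^{-2J}\ge2\delta J$. For every strategy there is an instance of the above form with
$$\pi(x)-\mathbf E[\pi(\hat x)]\ge\frac{\tau J}{48}\qquad\text{and}\qquad\mathrm{gap}(x)\le\frac{\tau J}{8(Q-1)}.$$

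*Proof.* For $k\ge1$ let $h_k=Q^{j_k-J}$, where $j_1=0$ and
$$j_{k+1}=\begin{cases}j_k+1&\text{if }I_k\ge(j_k-1)/2,\\ j_k-1&\text{otherwise.}\end{cases}$$
The rule uses only expectations, so the instance is deterministic. Write $M=\sum_{k=1}^{m-1}|h_{k+1}-h_k|$. Stop at the first $m\ge1$ at which either $M\ge J$ or the rule would give $|j_{m+1}|>J$.

Each move has size at least $(Q-1)Q^{-2J}\ge2\delta J$, and $\lfloor1/\delta\rfloor-2\ge1/(2\delta)$. So we stop with $m+1\le1/\delta$. Each move has size at most $1$, so $M\le J+1\le3J/2$. The last sum in (5) equals $M/(Q-1)$, which gives the bound on the gap.

In (6), the term $k=0$ is nonnegative. For $k\ge1$, the rule gives
$$(I_k-X_k)(h_{k+1}-h_k)\ge\frac{j_k+j_{k+1}}4(h_{k+1}-h_k)+\frac14|h_{k+1}-h_k|.$$
Sum the first term on the right over $k$. Opposite crossings of an edge cancel. The remaining crossings lead away from $j=0$ and are positive. So the bracket in (6) is at least $|I_m|+M/4$. When we stop, either $M\ge J$ or $|I_m|\ge(J-1)/2\ge J/4$. ∎

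*Proof of Theorem 10.* First consider the instance with $m=0$, and the instance with $m=1$ and $h_1=1$. Both witnesses have gap zero. The brackets in (6) are at least $|I_0|$ and $I_0+1$ respectively, so $R\ge\tau/24$.

Next take $Q=1+12(\alpha-1)\le\alpha^{12}$ and $J=\lfloor\frac1{12}\log_Q\frac1\delta\rfloor$. Then $J+1\ge\frac1{144}\log_\alpha\frac1\delta$, so the first bound suffices if $J\le1$.

Suppose $J\ge2$. From $\ln Q\ge\delta^{1/3}/2$ and $\ln\frac1\delta\le6\delta^{-1/6}$ we get $J\le\delta^{-1/2}$. Hence $(Q-1)Q^{-2J}\ge12\delta^{1/2}\ge2\delta J$, and Lemma 11 applies. It gives
$$R\ge\pi(x)-\mathbf E[\pi(\hat x)]-(\alpha-1)\,\mathrm{gap}(x)\ge\tau J/96 .$$
This proves the theorem. ∎

**Corollary 12.** In the setting of Theorem 10, let $\delta$ be sufficiently small. Consider the instances that have a feasible $x$ with $\mathrm{dist}(x)\le\delta B$ and $\mathrm{gap}(x)\le\delta T$. The minimax regret on these instances is
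$$\Theta\Big(\delta T\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big).$$

*Proof.* For the upper bound, use Theorem 6 with $\alpha=\sqrt{\ln(1/\delta)}$. For the lower bound, use Lemma 11 with $Q=\ln\frac1\delta$ and $J=\lfloor\frac1{12}\log_Q\frac1\delta\rfloor$. Its witness has gap at most $\delta T$. ∎

We do not obtain matching bounds for $\alpha<1+\delta^{1/3}$. At $\alpha=1$ the optimal $R$ lies between $\Omega(T\sqrt\delta)$, the rate of [7], and $O(T\sqrt{\delta\log(1/\delta)})$. The lower bound is Lemma 11 with $J=\lfloor1/(4\sqrt\delta)\rfloor$ and $Q=1+1/J$. The upper bound is Theorem 6 with $\alpha-1=\sqrt{\delta\ln(1/\delta)}$, since only gaps below $T$ matter.

## 5 Plans of Unknown Accuracy

We now want one strategy that works at every distance. As in [2, 7, 10], we assume bounded returns: $v_t<(1+\kappa)p_t$ for a known $\kappa\ge T/B$.

**Definition 13 (Adaptive Strategy).** A strategy is $(\alpha,\Gamma)$-adaptive if, on every such instance and for every feasible $x$,
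$$\mathrm{Reg}\le\alpha\cdot\mathrm{gap}(x)+\Gamma\kappa\max\{1,\mathrm{dist}(x)\}.$$

**Theorem 14.** Fix $\alpha>1$. In the worst case, the least $\Gamma$ attained by a deterministic $(\alpha,\Gamma)$-adaptive strategy is

(a) $\Theta(\log B)$ if every price is revealed after its round, and

(b) $\Theta(\log^2B)$ if prices are revealed only on winning.

The upper bounds hold for all plans. The lower bounds hold for the even plan with $\rho=\frac18$ and $\kappa=8$. The constants depend only on $\alpha$.

*Proof of the upper bounds.* Let $\epsilon=\min\{1,(\alpha-1)/516\}$. Stage $s=0,1,\dots$ runs Algorithm 1 afresh on the remaining rounds and rates, with $\Delta_s=2^s$, $\delta=1/B$ and $q=1+\epsilon$. All stages have the same $K=O(\log B)$. Multiplier $\kappa$ wins nothing, so by Lemma 7 no stage exceeds its own planned spend. A stage ends according to one of two rules.

- **Rule (a).** Call $(x',\theta)$ a *certificate* if $\theta\in[0,\kappa]$ and, on the stage's rounds so far, $\mathrm{dist}(x')\le\Delta_s$ and $\epsilon W_\theta(x')\le K\kappa\Delta_s$. Stop as soon as no certificate exists.
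- **Rule (b).** Stop as soon as $Y>2K\kappa$.

Fix a feasible $x$ and put $\Delta=\max\{1,\mathrm{dist}(x)\}\le B$. Within any stage, $x$ has distance at most $2\Delta$ from the restarted plan. Let $W_s$ be the contribution of stage $s$ to $W_{\mu^\star}(x)$, and let $R_s$ be its contribution to $\pi(x)-\pi(\hat x)$. Call the stage *early* if $\Delta_s<2\Delta$ and *late* otherwise.

*Late stages.* By (4), $R_s\le36\epsilon W_s+240K\kappa\Delta_s$. A late stage is stopped only if $\epsilon W_s>K\kappa\Delta_s$. Under rule (a), this is because $(x,\mu^\star)$ would otherwise be a certificate. Under rule (b), it follows from Lemma 9. The first late stage has $\Delta_s<4\Delta$, and each later one has $K\kappa\Delta_s<2\epsilon W_{s-1}$. So late stages contribute at most $516\epsilon\,\mathrm{gap}(x)+960K\kappa\Delta$.

*Early stages, rule (a).* There are at most $\log_2(4\Delta)$ early stages. Discard the last round of such a stage, at a cost of at most $1$, and take a certificate $(x',\theta)$ for the rest. On those rounds, Lemma 4(a) gives
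$$\pi(x)-\pi(x')\le K\kappa\Delta_s/\epsilon+\kappa(2\Delta+\Delta_s),$$
and (4) gives $\pi(x')-\pi(\hat x)\le276K\kappa\Delta_s$. The $\Delta_s$ grow geometrically, so the total is $O(\kappa\Delta\log B)$.

*Early stages, rule (b).* Before an outward step, $|\phi(i)|\le U\le Y+\kappa$ by (1). The step therefore raises $Y$ to at most $2Y+\kappa$, and $Y\le5K\kappa$ throughout the stage. Lemma 8 gives $R_s=O(K\kappa\Delta)$. The total over early stages is $O(\kappa\Delta\log^2B)$. ∎

*Proof of the lower bounds.* Part (a) follows from the instances of Theorem 10 with $\delta=1/B$, whose returns are at most $2$.

For (b), we build two instances that the strategy cannot tell apart. The first has a witness very close to the plan, which limits how often the strategy can bid high. The second hides bargains in the auctions that the strategy lost.

Let $T$ be large. We may assume $1\le\Gamma\le\ln^2T$. Measure surplus at $\theta=1$, and set
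$$L=\lfloor\sqrt T\rfloor,\qquad J=\lfloor\tfrac14\ln T\rfloor,\qquad y_j=\frac{2^{j-J}}{64\alpha}\quad(1\le j\le J).$$
A *filler* of price $f$ has value $4f$, and so has surplus $2f$. The first instance has three ingredients.

- A *level-$j$ pair* is a probe of value $\frac14$, followed by a filler of price $\frac14$. If the bid on the probe is at least $\frac18-\frac{y_j}2$, the probe has that price and surplus $y_j$, and we call it a *hit*. Otherwise it has price $\frac14$, and we call it a *miss*.
- A *reset round* has value $\frac14$, price $\frac18$ and surplus zero.
- The *tail* consists of fillers of price $\frac18$.

*Step 1: a bound at all times.* Consider a time $t$ that does not split a pair. Let $w$ be the total surplus of hits so far, and let $F_t$ be the total price of fillers lost so far. Put $A=2\alpha w+8\Gamma$. We claim that
$$F_t+|D_t|\le A.\tag{7}$$
Suppose the tail starts after time $t$. The allocation that buys everything except probes spends $B$, has distance at most $1$, and has $W_1=w$. Adaptivity and Lemma 4(a, b) give
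$$W_1(\hat x)+B-S_T(\hat x)\le A.$$
Let $f=F_T-F_t$. Then $W_1(\hat x)\ge2F_t+2f$, and $B-S_T(\hat x)=f-D_t\ge0$. Since $f\ge D_t^+$, the left side is at least $2F_t+|D_t|$. This proves (7).

*Step 2: trials.* A *trial* presents levels $1,2,\dots$ in order, each until it has produced $L$ misses. Let $A_0$ be the value of $A$ when the trial starts. Over its pairs, $D_t+F_t$ grows by exactly the prices of the hits, each of which is at least $\frac1{16}$. After $h$ hits, (7) gives
$$h/16\le2A_0+2\alpha y_Jh=2A_0+h/32.$$
So the trial has at most $64A_0$ hits.

Let $n_i$ be the number of hits at level $i$. End the trial after the first level $j$ with
$$\sum_{i\le j}n_iy_i\le128A_0\,y_j/J,$$
and append $2L$ reset rounds. Such a level exists, because otherwise all $J$ levels would be run and
$$128A_0<\sum_{j\le J}\sum_{i\le j}n_i\frac{y_i}{y_j}\le2\sum_in_i\le128A_0 .$$
The trial multiplies $A$ by at most $1+256\alpha y_j/J$.

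Let $M$ be the sum of the final values $y_j$ of the trials so far. Run trials until $M\ge J^2/(256\alpha)$, and then start the tail. Every trial begins with
$$A_0\le8\Gamma e^{256\alpha M/J}\le8\Gamma T^{1/4},$$
so it has at most $L$ hits and $O(JL)$ rounds. Each trial adds at least $y_1$ to $M$, so there are at most $J^22^J$ trials. They use $O(T^{3/4}\log^3T)$ rounds and fit in the horizon.

*Step 3: hidden bargains.* In the last level $j$ of each trial, lower the price of the $L$ misses to $\frac18-\frac{y_j}2$. The strategy still loses them. Its observations are unchanged, so its bids are unchanged.

On this second instance, let $x$ buy every round of positive surplus and none of negative surplus. In each run of reset rounds, let $x$ leave unbought as much spend as it used on probes in that trial. This is possible because it bought at most $2L$ probes, each of price at most $\frac18$. Then $S_T(x)=B$ and $W_1(x)=0$, so $\mathrm{gap}(x)=0$. Also $\mathrm{dist}(x)\le L$. By adaptivity and Lemma 4(a),
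$$8\Gamma L\ge\mathrm{Reg}\ge W_1(\hat x)\ge LM .$$
Hence $\Gamma\ge J^2/(2048\alpha)=\Omega(\log^2B)$. ∎

The last argument uses determinism. We do not know whether randomization removes the second logarithm.

## 6 Learned Plans for Arbitrarily Moving Distributions

We return to the sampling problem of [11]. The pairs $(v_t,p_t)\sim Q_t$ are independent, with $p_t\in(0,1]$ and $v_t/p_t$ atomless. The distributions $Q_t$ are otherwise arbitrary. Divide the rounds into $E$ episodes of length $\tau=T/E$, and draw $n$ samples from the average distribution of each episode.

To build the plan, give each sample weight $\tau/n$. Select samples in decreasing order of $v/p$, the last one fractionally, until their weighted price reaches $B$ or none remain. Spread each episode's selected spend evenly over its rounds.

We also allow an adversary who sees everything to change the campaign in three ways:

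1. It may reorder the rounds within each episode.
2. It may multiply all values by a common factor $\lambda>0$.
3. It may then alter the values by a total absolute amount $\Xi$.

The final values must lie in $[0,1]$. We say that the budget *binds* if the rounds with $\lambda v_t\ge p_t$ have total price at least $B$.

**Theorem 15.** Let $\Delta=T/E+C\big(T/\sqrt{nE}+\sqrt T\big)\sqrt{\log(2/\beta)}$ for a large absolute constant $C$, and suppose $\Delta\le B$. Run the strategy of Theorem 6 with $\delta=\Delta/B$. With probability at least $1-\beta$, for all choices of the adversary under which the budget binds,
$$\mathrm{Reg}\le\alpha\,\Xi+O\Big(\frac\Delta\rho\big(1+\log_\alpha\tfrac B\Delta\big)\Big).$$

*Proof.* Let $x$ buy the original rounds in decreasing order of $v_t/p_t$, until it has spent $B$ or none remain. If the budget binds, $x$ is optimal after rescaling. Its gap on the final instance is therefore at most $\Xi$. It remains to show that $\mathrm{dist}(x)\le\Delta$.

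Let $G_e(r)$ be the total price of the original rounds in episodes $1,\dots,e$ with ratio at least $r$. Let $\widehat G_e(r)$ be its weighted sample analogue. The two have the same mean. By Lemma 5, with probability at least $1-\beta$ they differ, for all $e$ and $r$, by at most
$$\zeta=O\big((\sqrt T+T/\sqrt{nE})\sqrt{\log(2/\beta)}\big).$$

Let $r$ be the smallest ratio that $x$ buys. Ratios are almost surely distinct, so $|G_e(r)-S_{e\tau}(x)|\le1$ for all $e$. The totals $S_T(x)=\min\{B,G_E(0)\}$ and $P_T=\min\{B,\widehat G_E(0)\}$ differ by at most $\zeta$. The selected samples and the samples with ratio at least $r$ are nested, so
$$|\widehat G_e(r)-P_{e\tau}|\le|\widehat G_E(r)-P_T|\le2\zeta+1.$$
Thus $|S_{e\tau}(x)-P_{e\tau}|\le3\zeta+2$ for all $e$. Within an episode both curves grow by between $0$ and $\tau$, whatever the order of the rounds. Hence $\mathrm{dist}(x)\le\tau+3\zeta+2\le\Delta$. ∎

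When $\Xi=0$, taking $\alpha=2B/\Delta$ gives regret $O(\Delta/\rho)$. With $E=T$ and $n=1$, Theorem 15 recovers the $\tilde O(\sqrt T)$ rate of [2]. A constant rescaling of the values can add $\Theta(T)$ to the Wasserstein term of [2], but it costs nothing here.
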